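\documentclass[twoside,11pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\NE}{\mathcal{NE}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\VS}{\mathcal{V}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{^{\rm T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\band}{\operatorname{band}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\x}{\mathbf{x}}\newcommand{\h}{\mathbf{h}}\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}\newcommand{\f}{\mathbf{f}}\newcommand{\y}{\mathbf{y}}
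\newcommand{\w}{\mathbf{w}}\renewcommand{\v}{\mathbf{v}}
\newcommand{\W}{\mathbf{W}}\newcommand{\V}{\mathbf{V}}\newcommand{\J}{\mathbf{J}}
\newcommand{\HH}{\mathbf{H}}\newcommand{\M}{\mathbf{M}}\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}\newcommand{\F}{\mathbf{F}}\newcommand{\U}{\mathbf{U}}
\newcommand{\Vt}{\widetilde{\V}}\newcommand{\Wh}{\widehat{\W}}
\newcommand{\bpsi}{\boldsymbol{\psi}}

\begin{document}

\title{\textbf{Learning the Influence Weights of Dense Random Games from Linearly Many Equilibria}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Do the equilibria of a game reveal who influences whom? For \emph{linear influence games (LIGs)} the weights are not identifiable in general, and existing guarantees concern the equilibrium set of sparse games. We show that for typical dense games the weights themselves can be learned efficiently. Let the weights of an $n$-player LIG be Gaussian, with correlation $\eta$ between the influence of $i$ on $j$ and that of $j$ on $i$. For every fixed $\eta\in(0,1]$, an algorithm based on convex loss minimization recovers the directed weight matrix, to any fixed relative accuracy, from $O(n)$ noisy observations of \emph{pure-strategy Nash equilibria (PSNE)}. The order of the sample size is optimal, and for $\eta\le0$ no number of observations suffices. The equilibria need not be selected uniformly. The case $\eta=1$ recovers a Sherrington--Kirkpatrick spin glass from its local optima. The proof rests on a rigidity theorem: every LIG of bounded spectral norm that is far from the true game, up to rescaling of payoffs, shares only an exponentially small fraction of the true equilibria.
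\end{abstract}

\section{Introduction}

\citet{Irfan14} proposed LIGs as a tool for predicting how a population responds to interventions. Such predictions concern joint actions that are never observed, so they depend on the influence weights. \citet{Honorio15} asked whether an LIG can be learned from stable outcomes alone, without payoffs or dynamics. They wanted polynomial running time and a provable sample complexity, and they proposed to minimize a convex loss.

They also pointed out an obstacle: very different weight matrices can have the same equilibria. They therefore aimed at the PSNE set, and cautioned against reading the learned weights as true influences. Later theory for LIGs kept this aim. It has remained unclear whether the ambiguity is typical of large games, and whether any efficient method can find the weights when it is not.

We answer both questions for dense Gaussian games with zero thresholds. The answer depends on the \emph{reciprocity} $\eta$, the correlation between $w_{ij}$ and $w_{ji}$.

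\begin{quote}
\emph{For every fixed $\eta>0$, the weights can be recovered to any fixed relative accuracy, in polynomial time, from $O(n)$ observations (Theorem~\ref{ThmMain}). No method succeeds with $n/20$ observations, and for $\eta\le0$ no method succeeds at all (Proposition~\ref{PrpLower}).}
\end{quote}

The algorithm estimates $w_{ij}$ and $w_{ji}$ separately, however weakly they are correlated. It tolerates any constant rate, below one, of the noise considered by \citeauthor{Honorio15}. It also tolerates an unknown selection rule that favors some equilibria by a factor $e^{cn}$.

\subsection{Technical Contributions}

Generalization bounds show that a learned game keeps most of the true equilibria. The difficulty is to show that \emph{only} games near the truth do so. There are $e^{\Theta(n^2)}$ essentially different competitors and only $e^{\Theta(n)}$ equilibria. Moreover, the equilibria are a complicated function of the true weights, and a competitor may be tailored to those weights.

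Our main tool is a law of large numbers for quadratic forms of equilibria, which holds for all bounded matrices at once, including matrices that depend on the game (Section~\ref{SecGeometry}). It comes from a single expectation over \emph{pairs} of equilibria. For a suitable feature map, an exponential kernel has essentially the smallest average that the dimension allows. A large set of equilibria on which some quadratic form is atypical would raise that average.

Section~\ref{SecRigid} applies this tool to the players who are nearly indifferent in a given equilibrium. Under a wrong game, their payoffs have a weighted mean near zero but are not themselves near zero. Hence some are negative. Section~\ref{SecAlgorithm} turns this into an algorithm. The counting estimates that we need are proved in Section~\ref{SecCount}.

\section{Related Work}

Table~\ref{Approaches} compares the closest guarantees. \citet{Honorio17} studied the sample complexity of recovering the PSNE set. \citet{Ghoshal16,Ghoshal17,Ghoshal18} gave polynomial-time methods for sparse linear influence and polymatrix games, under conditions on the payoffs and the data distribution. \citet{Garg19} recover signed neighborhoods in a different class of games, with one-step dynamics and an incoherence condition. We know of no earlier guarantee for the weights of a dense LIG observed only at equilibrium.

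\begin{table}[t]
\centering\footnotesize
\begin{tabular}{llll}
\hline
\textbf{Reference}&\textbf{Data}&\textbf{Model}&\textbf{Guarantee}\\ \hline
\citet{Honorio15}&noisy PSNE&any LIG&likelihood (inefficient)\\
\citet{Ghoshal17}&noisy PSNE&sparse, directed&PSNE set\\
\citet{CK24}&Gibbs samples&dense, symmetric&weights\\
This paper&noisy PSNE&dense, directed&weights\\ \hline
\end{tabular}
\caption{\footnotesize Guarantees for learning from joint actions. The last two rows concern random weights.}
\label{Approaches}
\end{table}

\subsection{On Learning Spin Glasses}

\citet{CK24} learn the Sherrington--Kirkpatrick model from Gibbs samples at low temperature, and \citet{Jayakumar24} learn from metastable distributions of reversible chains. Both rely on single-site conditional probabilities that are exactly or approximately those of the Gibbs model. In our data each action is a deterministic function of the others, and for $\eta<1$ there is no potential function.

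\subsection{On Random Games and the Origin of Our Tools}

Our ensemble is the ``SK-game'' of \citet{Garnier24}. The growth rate of its expected number of equilibria is known from physics \citep{Tanaka80,Hwang19}, with rigorous treatments for $\eta=1$ by \citet{Addario19} and \citet{McKenna26}. Second-moment arguments for symmetric models appear in \citet{Minzer23} and \citet{Dandi23}. The former verify, with computer assistance, a version of our Lemma~\ref{LemVar} for $\eta=1$ and a positive margin. We give an analytic proof in the range that we need.

Lemma~\ref{LemWelch} is an exponential form of the positivity argument of \citet{Welch74}. Lemma~\ref{LemCompare} uses Gaussian conditioning as in \citet{Bolthausen14}. Our matrix $\M$ plays the role that the Thouless--Anderson--Palmer inverse covariance plays for Gibbs measures \citep[see][]{ElAlaoui24}. We use the theorems of Cram\'er and Varadhan \citep{Dembo98} and standard Gaussian inequalities.

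\section{Background: Linear Influence Games with Random Weights}

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. We set $\ip{\x,\y}=\x\T\y/n$ and $y_-=\max(-y,0)$. \emph{With high probability (w.h.p.)} means with probability tending to $1$ as $n\to\infty$. The positive constants $c$ and $K$ may depend on $\eta$ and may change from line to line.

An LIG with zero thresholds is a matrix $\W\in\R^{n\times n}$ with zero diagonal and rows $\w_i$. At the joint action $\x\in\{-1,+1\}^n$, player $i$ receives $x_i(\W\x)_i$. The PSNE set is
\[
\NE(\W)=\{\x \mid x_i(\W\x)_i\ge0\text{ for all }i\}.
\]
Multiplying a row by a positive number does not change this set.

\begin{definition}
In a \emph{random LIG with reciprocity $\eta\in[-1,1]$}, the pairs $(w_{ij},w_{ji})$, $i<j$, are independent centered Gaussian vectors with variances $1/n$ and correlation $\eta$.
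\end{definition}

W.h.p.\ all rows have length $1+o(1)$. Also $\|\W\|\le2\sqrt2+o(1)<3$, by the standard norm bounds for the symmetric and antisymmetric parts. Let $\W^\circ$ be $\W$ with its rows scaled to unit length, so that $\|\W^\circ-\W\|=o(1)$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\lambda(t)=\varphi(t)/\Phi(t)$. A $N(t,1)$ variable conditioned to be positive has mean $t+\lambda(t)$, which is positive and increasing in $t$. Its variance is $1+\lambda'(t)$, where $\lambda'(t)=-\lambda(t)(t+\lambda(t))\in(-1,0)$.

\section{The Learning Problem}

Given $\W$, we observe independent joint actions $\x^{(1)},\dots,\x^{(m)}$. With probability $q$ an observation is drawn from a distribution $\PD$ on $\NE(\W)$. Otherwise it is uniform on the complement of $\NE(\W)$. If there is no equilibrium, all observations are uniform.

We call $\PD$ \emph{$c$-flat} if $\PD(\x)\le e^{cn}/|\NE(\W)|$ for all $\x$. Subject to this condition, $\PD$ may depend on $\W$ arbitrarily. The generative model of \citet{Honorio15} is the case $c=0$.

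The goal is an estimate with $\|\Wh-\W\|_F^2\le\varepsilon n$. Since $\|\W\|_F^2\approx n$, the parameter $\varepsilon$ is a relative squared error. It also bounds the mean squared error of the predicted payoff of a random player at a uniformly random joint action. We first record when this goal is out of reach.

\begin{proposition}\label{PrpLower}
Suppose that (i) $m\le n/20$, or that (ii) $\eta\le0$, $\PD$ is uniform and $m$ is arbitrary. Then every estimator has $\|\Wh-\W\|_F^2>n/4$ w.h.p.
\end{proposition}
\begin{proof}
The entries above the diagonal are independent. By Anderson's inequality and the Chernoff bound, for every fixed $\V$ and large $n$,
\[
\P[\|\V-\W\|_F^2\le n/4]\le\P[\chi^2_{n(n-1)/2}\le n^2/4]\le e^{-n^2/25}.
\]
In case (i), once its internal randomness is fixed, the estimator has at most $2^{mn}\le e^{0.035n^2}$ outputs. A union bound applies.

In case (ii), the payoffs at a fixed $\x$ are centered Gaussians with pairwise covariance $\eta/n\le0$. Slepian's inequality gives $\E|\NE(\W)|\le1$, so $|\NE(\W)|\le\sqrt n$ w.h.p. The output is a function of $\NE(\W)$ and of independent randomness. There are $e^{o(n^2)}$ sets of that size, so a union bound applies again.
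\end{proof}

From now on $\eta\in(0,1]$ is fixed.

\section{On the True Number of Equilibria}\label{SecCount}

In this section, we show that there are exponentially many equilibria and that most pairs of them are nearly orthogonal. Define
\[
\Sigma_\tau=\log2+\max_t\Big\{\log\Phi(t-\tau)-\frac{t^2}{2\eta}\Big\},\qquad \Sigma=\Sigma_0\in(0,\log2).
\]
For $\tau=0$ the maximizer is the solution $\mu>0$ of $\mu=\eta\lambda(\mu)$.

For $\alpha\in(0,1]$, $\beta=1-\alpha$, and independent standard normal $\xi,\xi'$, let
\begin{align*}
P_\alpha(t)&=\P[t+\sqrt\alpha\,\xi\ge\sqrt\beta\,|\xi'|],\\
G_\tau(\alpha)&=-\alpha\log\alpha+\max_t\Big\{\alpha\log P_\alpha(t-\tau)-\frac{t^2}{2\eta}\Big\},
\end{align*}
and put $G_\tau(0)=0$. Each $P_\alpha$ is log-concave, $P_1=\Phi$ and $P_{1/2}=\Phi^2$. In particular $\log2+2G_\tau(1/2)=2\Sigma_\tau$.

\begin{lemma}\label{LemVar}
There are $c_0,\tau_0>0$ such that for all $|\tau|\le\tau_0$ and $\alpha\in[0,1]$,
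\[
D_\tau(\alpha)\equiv G_\tau(\alpha)+G_\tau(1-\alpha)-2G_\tau(1/2)\le-c_0(2\alpha-1)^2 .
\]
\end{lemma}
\begin{proof}
First let $\tau=0$ and $1/2<\alpha<1$, and put $s=\sqrt{\beta/\alpha}<1$. The function $P_\alpha$ is the distribution function of the maximum of two standard normals with correlation $\alpha-\beta$. Hence $P_\alpha'(t)=2\varphi(t)\Phi(st)$. Define
\[
\varpi(t)=\frac{P_\alpha(t)}{2\Phi(t)\Phi(st)}=\P[\xi'\le s\xi\mid\xi\le t,\ \xi'\le st].
\]
Exchanging $\xi$ and $\xi'$ shows that the corresponding ratio for $\beta$ is $1-\varpi(t/s)$.

\emph{Step 1: $\varpi$ decreases.} Differentiation gives
\[
\varpi'(t)=(\lambda(t)+s\lambda(st))(\varpi_0(t)-\varpi(t)),\qquad \varpi_0(t)=\frac{\lambda(t)}{\lambda(t)+s\lambda(st)} .
\]
For $t\ge0$ the logarithmic derivative of $\lambda(st)/\lambda(t)$ is $t+\lambda(t)-s(st+\lambda(st))>0$, so $\varpi_0$ decreases. Write $\arctan(1/s)=\pi/4+\theta$ with $0<\theta<\pi/4$. Then
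\[
2\varpi_0(0)-1=\tan\theta\ <\ 2\varpi(0)-1=4\theta/\pi\ <\ 2\alpha-1=\sin2\theta .
\]
The differential equation now gives $\varpi\ge\varpi_0$ on $[0,\infty)$. Thus $\varpi$ decreases there, from $\varpi(0)<\alpha$ to its limit $1/2$.

\emph{Step 2: the maximizers.} Let $t_\alpha,t_\beta>0$ be the maximizers in $G_0(\alpha)$ and $G_0(\beta)$. We claim that $t_\alpha^2+t_\beta^2\le2\mu^2$. In terms of the decreasing function $j(t)=\lambda(t)/t$, the first-order conditions are
\[
\eta\alpha j(t_\alpha)=\varpi(t_\alpha),\qquad \eta\beta j(t_\beta)=1-\varpi(t_\beta/s),\qquad \eta j(\mu)=1 .
\]
Since $1/2\le\varpi<\alpha$, we get $t_\beta<\mu<t_\alpha\le2\lambda(t_\alpha)$. As $\lambda(0.8)<0.4$, it follows that $t_\alpha<0.8$.

Next, $st_\alpha\le t_\beta$. Otherwise $\varpi(t_\beta/s)\ge\varpi(t_\alpha)\ge\varpi_0(t_\alpha)$, and so
\[
s^2\frac{j(t_\beta)}{j(t_\alpha)}=\frac{1-\varpi(t_\beta/s)}{\varpi(t_\alpha)}\le\frac{1-\varpi_0(t_\alpha)}{\varpi_0(t_\alpha)}=s^2\frac{j(st_\alpha)}{j(t_\alpha)},
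\]
which contradicts $t_\beta<st_\alpha$. Consequently $\varpi(t_\alpha)\ge\varpi(t_\beta/s)$ and $\alpha\ge t_\alpha^2/(t_\alpha^2+t_\beta^2)$. With $\bar t^{\,2}=(t_\alpha^2+t_\beta^2)/2$, these two facts give the first two inequalities in
\[
j(\mu)\le\alpha j(t_\alpha)+\beta j(t_\beta)\le\frac{t_\alpha\lambda(t_\alpha)+t_\beta\lambda(t_\beta)}{t_\alpha^2+t_\beta^2}\le j(\bar t).
\]
The third holds because $t\lambda(t)$ is concave in $t^2$ for $t\le0.8$. Indeed, its derivative in $t^2$ is $j(t)\,[1-t(t+\lambda(t))]/2$, a product of positive decreasing factors. Hence $\bar t\le\mu$.

\emph{Step 3: conclusion.} By the envelope theorem,
\[
\partial_\eta D_0(\alpha)=\frac{t_\alpha^2+t_\beta^2-2\mu^2}{2\eta^2}\le0\qquad(0<\eta\le1).
\]
Since $2P_\alpha(0)=\varpi(0)=1-2P_\beta(0)$, the limit of $D_0(\alpha)$ as $\eta\to0$ is minus the binary divergence $KL(\alpha\|\varpi(0))$. Pinsker's inequality gives $D_0(\alpha)\le-(\sin2\theta-4\theta/\pi)^2/2$. Also $D_0(1)=-\Sigma$. So $D_0$ is negative away from $1/2$, and $D_0''(1/2)<0$.

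Finally, $D_\tau(\alpha)$ is smooth for $0<\alpha<1$, is symmetric about $1/2$, and vanishes there. It is jointly upper semicontinuous at $\alpha\in\{0,1\}$ because $P_\alpha\le\Phi\le1$. Compactness gives the claim.
\end{proof}

It is convenient to give $\W$ a diagonal and a little extra noise. Let
\[
\J=\sqrt{1-n^{-2}}\,(\W+\mathbf D)+n^{-1}\mathbf G,
\]
where $\mathbf D$ is diagonal with $N(0,(1+\eta)/n)$ entries, $\mathbf G$ has $N(0,1/n)$ entries, and all these entries are independent of each other and of $\W$. Then
\[
\E J_{ij}J_{kl}=(\delta_{ik}\delta_{jl}+\eta_n\delta_{il}\delta_{jk})/n,\qquad\eta_n=(1-n^{-2})\eta .
\]
The law of $\J$ is invariant under orthogonal conjugation. W.h.p.\ $\|\J-\W\|=o(1)$, and every row of $\J-\W$ has $\ell_1$-norm at most $n^{-1/3}$. Writing $\N_\tau=\{\x\mid x_i(\J\x)_i\ge\tau\text{ for all }i\}$, we thus have w.h.p.
\begin{equation}\label{Sandwich}
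\N_{n^{-1/3}}\subseteq\NE(\W)\subseteq\N\equiv\N_{-n^{-1/3}} .
\end{equation}

\begin{lemma}\label{LemPairs}
For $|\tau|\le\tau_0$ and large $n$,
\[
\tfrac12e^{n\Sigma_\tau}\le\E|\N_\tau|\le e^{n\Sigma_\tau},\qquad
\E\sum_{\x,\x'\in\N_\tau}e^{c_0n\ip{\x,\x'}^2}\le n^3e^{2n\Sigma_\tau}.
\]
\end{lemma}
\begin{proof}
For fixed $\x$, the variables $x_i(\J\x)_i$ are independent standard normals plus a common shift $t\sim N(0,\eta_n/n)$. So $\E|\N_\tau|=2^n\E\,\Phi(t-\tau)^n$. The first claim follows by expanding the exponent at its maximum and using $-1\le(\log\Phi)''\le0$.

Let $\x$ and $\x'$ agree in $\alpha n$ places, where $0<\alpha<1$. Let $\y_\pm$ be the unit vectors along $\x\pm\x'$, which have disjoint supports. The Gaussian vector $\sqrt n(\J\y_+,\J\y_-)$ has variance $1+\eta_n$ along
\[
(\y_+,\mathbf0),\qquad(\mathbf0,\y_-),\qquad(\y_-,\y_+)/\sqrt2 .
\]
It has variance $1-\eta_n$ along $(\y_-,-\y_+)/\sqrt2$, and its covariance is otherwise the identity. Its density is at most $(1-\eta_n)^{-1/2}\le n$ times the density obtained by raising the fourth variance to $1$. We work with the latter law, which is a standard Gaussian plus three independent shifts.

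Where $x_i=x_i'$, the two constraints of player $i$ read
\[
t-\tau+\sqrt\alpha\,\xi_i\ge\sqrt\beta\,|\xi_i'+b_i| .
\]
Here $t\sim N(0,\eta_n/n)$ comes from the first shift and $b_i$ from the third. Setting $b_i=0$ can only increase the probability. The other players are treated in the same way, with the second shift. So
\[
\P[\x,\x'\in\N_\tau]\le n\,\E[P_\alpha(t-\tau)^{\alpha n}]\,\E[P_\beta(t-\tau)^{\beta n}].
\]
By log-concavity, the first expectation is at most $e^{n(G_\tau(\alpha)+\alpha\log\alpha)}$, and similarly for the second. There are at most $2^ne^{-n(\alpha\log\alpha+\beta\log\beta)}$ such pairs. Their expected number in $\N_\tau^2$ is therefore at most $ne^{n(2\Sigma_\tau+D_\tau(\alpha))}$. For $\alpha\in\{0,1\}$ the same bound follows from the first claim. Sum over $\alpha$ and apply Lemma~\ref{LemVar}.
\end{proof}

\begin{proposition}\label{PrpCount}
W.h.p.\ $|\NE(\W)|=e^{n\Sigma+o(n)}$ and
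\begin{equation}\label{Overlap}
\sum_{\x,\x'\in\N}e^{c_0n\ip{\x,\x'}^2}\le e^{2n\Sigma+o(n)} .
\end{equation}
\end{proposition}
\begin{proof}
Markov's inequality gives the upper bounds. For the lower bound take $\tau=n^{-1/10}$. Let $\mathcal A$ be the set of matrices $\J$ for which $|\N_\tau|\ge e^{n\Sigma_\tau}/4$ and the sum in Lemma~\ref{LemPairs} is at most $n^8e^{2n\Sigma_\tau}$. The Paley--Zygmund and Markov inequalities give $\P[\mathcal A]\ge n^{-4}$. By Gaussian concentration, w.h.p.\ some $\J'\in\mathcal A$ satisfies $\|\J-\J'\|_F^2\le K(\log n)/n$.

Draw $\x,\x'$ independently and uniformly from the set $\N_\tau$ of $\J'$. Jensen's inequality gives $\|\E\x\x\T\|_F^2=n^2\E\ip{\x,\x'}^2\le Kn\log n$. Hence
\[
\E|(\J-\J')\x|^2\le\|\J-\J'\|_F^2\,\|\E\x\x\T\|=o(\tau^2).
\]
So at least half of these points lie in the set $\N_{\tau/2}$ of $\J$. Now use Eq.~\eqref{Sandwich}.
\end{proof}

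\section{On the Geometry of the Equilibrium Set}\label{SecGeometry}

The results of this section are uniform over test matrices, in the following sense.

\begin{definition}
A statement about $\x$ and a matrix $\B$ holds \emph{for most $\x$, uniformly in $\B$}, if there is $c>0$ such that w.h.p., for every allowed $\B$, it fails for at most $e^{n(\Sigma-c)}$ points $\x\in\N$.
\end{definition}

Thus $\B$ may depend on the game, and the exceptional set may depend on $\B$.

\subsection{A Reference Law for a Single Player}

Write $\lambda=\lambda(\mu)$, $a=\mu+\lambda$, $\sigma^2=1-\lambda a\in(0,1)$ and $\kappa=\eta/(1+\eta)=\mu/a$. Under the \emph{reference law}, three variables are independent: a uniform sign $x$, a payoff $xh$ distributed as $N(\mu,1)$ conditioned to be positive, and a standard normal $g$. The payoff has mean $a$ and variance $\sigma^2$. With $u=(x,h)\T$, define
\[
C=\E uu\T=\begin{pmatrix}1&a\\a&1+\mu a\end{pmatrix},\qquad
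E=\begin{pmatrix}\mu a&-\mu\\-\mu&1\end{pmatrix},\qquad A=C^{-1}-E .
\]
Direct multiplication gives
\begin{equation}\label{AC}
AC=\begin{pmatrix}1&\mu\sigma^2\\-\lambda&0\end{pmatrix},\qquad \tr(AC)=\tr(EC)=1 .
\end{equation}
Since $\det A=\lambda\mu>0$ and $A_{22}=\sigma^{-2}-1>0$, the matrix $A$ is positive definite.

Let $(f_1,f_2)\T=Au$. By Eq.~\eqref{AC}, $\E f_2^2>(\E f_2x)^2=\lambda^2\ge\mu^2$. Put $\varsigma=(\E f_2^2-\mu^2)^{1/2}>0$ and
\begin{equation}\label{ZRef}
z=f_1-\mu(h-ax)+\varsigma g,\qquad\text{so that}\qquad \E zx=1,\quad \E zh=0,\quad\E zg=\varsigma .
\end{equation}
We use $(u,g)$ and $(u,z)$ interchangeably as coordinates.

These variables have counterparts in the game. Let $\HH=\J+n^{-1/3}\I$, so that $\|\HH\|\le3$ w.h.p. Let $\U_i$ be the $2\times n$ matrix formed by the $i$-th rows of $\I$ and $\HH$. For a joint action $\x$ put
\[
\h=\HH\x,\qquad u_i=\U_i\x=(x_i,h_i)\T,\qquad \M=\sum_i\U_i\T A\U_i,\qquad\z=\M\x .
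\]
Then $\x\in\N$ exactly when all $x_ih_i\ge0$. When $\|\HH\|\le3$, the eigenvalues of $\M$ lie between two positive constants. We will see that $\M^{-1}$ acts as the covariance matrix of the equilibria.

\subsection{Comparing Pairs of Equilibria with the Reference Law}

Under $\P_0$, let $(x_i,h_i,g_i)$ and $(x_i',h_i',g_i')$, $i\le n$, be independent draws from the reference law. A \emph{list} is a finite family of functions of $(x,h,g,x',h',g')$, of at most quadratic growth, that includes all products of two coordinates. Center these functions and keep a basis of their span. Call the resulting vector $\chi$, its covariance $\Gamma$, and its average over the $n$ players $\zeta$.

The following quantities are affine functions of $\zeta$:
\begin{gather*}
\rho_0=\ip{\x,\x'},\qquad\rho_1=\tfrac12(\ip{\x,\h'}+\ip{\h,\x'}),\qquad\rho_2=\ip{\h,\h'},\\
\hat a=\ip{\x,\h},\qquad\hat a'=\ip{\x',\h'} .
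\end{gather*}
They define a quadratic form
\[
Q(\zeta)=\rho_0\rho_2-(\tfrac12+\mu a)\rho_0^2+\kappa(\rho_1-a\rho_0)(\rho_1-3a\rho_0)+\tfrac\kappa2\big((\hat a-a)^2+(\hat a'-a)^2\big).
\]

\begin{lemma}\label{LemCompare}
Random vectors $\z,\z'$ can be defined under $\P_0$ so that the following holds for every list, with constants $K,c_1>0$ that depend on the list, and for all small $r>0$.
\begin{enumerate}
\item[i.] There is $c>0$ such that, for every function $\Psi(\x,\h,\z,\x',\h',\z')\ge0$ that is at most $e^{cn}$ when $|\h|,|\h'|\le3\sqrt n$,
\[
\E\Big[1[\|\HH\|\le3]\sum_{\x,\x'\in\N}\Psi\Big]\le e^{2n\Sigma+o(n)}\Big(\E_0\big[\Psi\,1[|\zeta|\le r]\,e^{nQ(\zeta)+Kn|\zeta|^3}\big]+e^{-cn}\Big).
\]
\item[ii.] Let $\z^\circ$ be given coordinatewise by Eq.~\eqref{ZRef}. When $|\zeta|\le r$, the vector $\z-\z^\circ$ is a linear combination of $\x,\h,\g,\x',\h',\g'$ with coefficients $O(|\zeta|)+o(1)$. The same holds for $\z'$.
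\item[iii.] $Q(\zeta)\le(\tfrac12-c_1)\,\zeta\T\Gamma^{-1}\zeta$ for all $\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Claim ii.} Fix $\x'\ne\pm\x$. Let $\Pi$ project onto the span of $\x,\x'$, and let $\Pi^\perp=\I-\Pi$. In the game, $\z=\f_1+\HH\T\f_2$, where $\f_1,\f_2$ are obtained by applying $f_1,f_2$ to each $u_i$. Conditioning on $\h,\h'$ means conditioning on $\J\Pi$.

By orthogonal invariance, $\Pi^\perp\J\Pi^\perp$ is independent of $\J\Pi$. Also $\Pi^\perp\J\T\Pi$ equals $\eta_n\Pi^\perp\J\Pi$ plus an independent Gaussian block with variance $(1-\eta_n^2)/n$. Hence $(\J\T\f_2,\J\T\f_2')$ is conditionally Gaussian. For $\f,\tilde\f\in\{\f_2,\f_2'\}$, the mean of $\J\T\f$ is $\Pi\J\T\f+\eta_n\Pi^\perp\J\Pi\f$, and its covariance with $\J\T\tilde\f$ is
\[
\big(\ip{\f,\tilde\f}-\eta_n^2\ip{\f,\Pi\tilde\f}\big)\Pi^\perp+\tfrac{\eta_n}n\,\Pi^\perp\tilde\f\,\f\T\Pi^\perp .
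\]
Under $\P_0$, define $(\z,\z')$ as its conditional mean plus the square root of this covariance applied to $(\g,\g')$.

Suppose $|\zeta|\le r$. Then $\x,\h,\x',\h'$ form a well-conditioned basis of their span $\mathcal S$. The mean of $\z$ lies in $\mathcal S$, with coefficients that are smooth in $\zeta$, up to $o(1)$. At $\zeta=0$ it equals $\f_1-\mu(\h-a\x)$, because $\E f_2h=0$ and $\eta\,\E f_2x=-\mu$.

The covariance is bounded and preserves $\mathcal S\times\mathcal S$. On the orthogonal complement it acts as a $2\times2$ matrix equal to $\varsigma^2I+O(|\zeta|)+o(1)$. The projections of $\g$ and $\g'$ onto $\mathcal S$ have length $O(\sqrt n|\zeta|)$. This proves Claim ii.

\emph{Claim i.} Let $r_1>0$ be small. By Lemma~\ref{LemPairs}, pairs with $|\rho_0|>r_1$ contribute at most $e^{2n\Sigma+o(n)}e^{(c-c_0r_1^2)n}$.

For the other pairs, use the density bound from the proof of that lemma. On $|\h|,|\h'|\le3\sqrt n$, the density of $(\h,\h')$ relative to the standard Gaussian measure is at most $e^{n\Lambda+o(n)}$, where
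\begin{align*}
\Lambda={}&-\tfrac12\log(1-\rho_0^2)+\frac{2\rho_0\rho_2-\rho_0^2(\ip{\h,\h}+\ip{\h',\h'})}{2(1-\rho_0^2)}\\
&+\frac\kappa2\cdot\frac{(\hat a-\rho_0\rho_1)^2+(\hat a'-\rho_0\rho_1)^2+2(\rho_1-\rho_0\hat a)(\rho_1-\rho_0\hat a')}{(1-\rho_0^2)^2}.
\end{align*}
The first line corresponds to $n$ independent pairs with correlation $\rho_0$. The second accounts for the three directions of variance $1+\eta_n$. The shift from $\J$ to $\HH$ costs $e^{o(n)}$.

On $xh\ge0$, counting measure times Gaussian measure has density $2\Phi(\mu)e^{\mu^2/2-\mu xh}$ relative to the reference law. So these pairs contribute at most $e^{2n\Sigma+o(n)}$ times the $\P_0$-integral of $\Psi e^{n\widetilde Q}$ over the same region, where
\[
\widetilde Q=\Lambda-\mu(\hat a+\hat a')+\mu a .
\]
Taylor expansion gives $\widetilde Q=Q(\zeta)+O(|\zeta|^3)$ near $\zeta=0$. This yields the main term.

It remains to bound the part with $|\zeta|>r$. Comparing with $\rho_0=0$, throughout the region we have
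\[
\widetilde Q\le\tfrac\kappa2X+Kr_1,\qquad X=(\hat a-a)^2+(\hat a'-a)^2+2(\rho_1-a\rho_0)^2 .
\]
Given $\x,\x'$, the coordinates of $(\h-a\x,\h'-a\x')$ are independent and centered. They are $1$-sub-Gaussian, since every exponential tilt has variance at most $1$. The quantity $nX$ is a sum of squares of three linear forms in these coordinates, whose Gram matrix has norm at most $1+r_1$. As $\kappa\le1/2$, we get $\E_0e^{3\kappa nX/4}\le K$.

By H\"older's inequality, the remaining part is at most $Ke^{(c+Kr_1)n}\P_0[|\zeta|>r]^{1/3}$. This probability is exponentially small. Choose $r_1$ small, and then $c$.

\emph{Claim iii.} Let $\tilde h=(h-ax)/\sigma$. The six functions
\[
xx',\quad x\tilde h',\quad \tilde hx',\quad \tilde h\tilde h',\quad x\tilde h,\quad x'\tilde h'
\]
are centered and orthonormal. Let $\rho_0,b_1,b_2,d,d_1,d_2$ be their averages. By Bessel's inequality, the sum of the squares of these averages is at most $\zeta\T\Gamma^{-1}\zeta$. With $b=(b_1+b_2)/2$, half of that sum minus $Q$ equals
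\[
\sigma^2\rho_0^2-2\lambda\sigma\rho_0b-\sigma^2\rho_0d+(1-\kappa\sigma^2)\Big(b^2+\frac{d_1^2+d_2^2}2\Big)+\frac{d^2}2+\frac{(b_1-b_2)^2}4 .
\]
Completing the squares in $b$ and $d$ leaves $\rho_0^2$ with the coefficient
\[
\sigma^2\Big(1-\frac{\sigma^2}2-\frac{\lambda^2}{1-\kappa\sigma^2}\Big)\ge\frac{\sigma^4}2,
\]
because $\lambda^2=(1-\sigma^2)(1-\kappa)$. So the form is positive definite in the six averages, which proves the claim.
\end{proof}

Call a measurable function of $(u,z)$ \emph{tame} if it has at most linear growth and is Lipschitz in $z$, uniformly in $u$.

\begin{lemma}\label{LemTypical}
\begin{enumerate}
\item[i.] Let $\phi$ be a product of two tame functions, and let $\theta>0$. For most $\x$, we have $|\frac1n\sum_i\phi(u_i,z_i)-\E\phi|\le\theta$.
\item[ii.] Let $\theta>0$ be small. For most $\x$, uniformly in $\|\B\|\le1$, every set $S$ of at most $\lceil\theta n\rceil$ players satisfies $\sum_{i\in S}(\B\x)_i^2\le\theta^{2/5}n$.
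\end{enumerate}
\end{lemma}
\begin{proof}
For Claim i, add $\phi$ to the list, and let $\Psi$ indicate that both $\x$ and $\x'$ fail. For small $r$, the main term of Lemma~\ref{LemCompare}.i vanishes by Lemma~\ref{LemCompare}.ii. Apply Markov's inequality to the square of the number of failures.

For Claim ii, fix a unit vector $\y$ and let $\mathcal T=\{\x\in\N\mid\y\T\x\ge\theta^{1/5}\sqrt n/2\}$. The average of $\ip{\x,\x'}$ over $\mathcal T^2$ is at least $\theta^{2/5}/4$. Jensen's inequality and Eq.~\eqref{Overlap} give, for all $\y$ at once,
\[
|\mathcal T|\le\exp\big(n\Sigma-c_0\theta^{4/5}n/32+o(n)\big).
\]
If $\x$ fails for $S$, then $\x\in\mathcal T$ for some $\y$ in a $\frac12$-net of the unit sphere of the span of the rows of $\B$ indexed by $S$. There are $e^{O(n\theta\log(1/\theta))}$ choices of $S$ and $\y$, and $\theta\log(1/\theta)=o(\theta^{4/5})$.
\end{proof}

\subsection{Quadratic Forms of Equilibria}

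The next lemma converts one kernel bound into control of every quadratic form.

\begin{lemma}\label{LemWelch}
Let $\nu$ be a finitely supported positive measure on $\R^N$. Let $\B$ be symmetric with $\|\B\|\le1$, and let $0<\theta<1$ and $0<t\le1/4$. Let $\mathcal T$ be the set of $\F$ with $|\F|^2\ge(1-\theta^2/4)N$ and $\F\T\B\F\ge\tr\B+\theta N$. Then
\[
\nu(\mathcal T)^2\le\exp\Big(-\frac{Nt^2}2-\frac{N\theta^2t^2}4+8Nt^4\Big)\iint e^{t\F\T\F'}\,d\nu\,d\nu .
\]
\end{lemma}
\begin{proof}
The kernel $e^{t\F\T\F'}$ is positive semidefinite. Apply the Cauchy--Schwarz inequality for this kernel to $\nu$ and the Gaussian measure with covariance $\mathbf S=\I+\theta\B$. This gives
\[
\Big(\int e^{t^2\F\T\mathbf S\F/2}d\nu\Big)^2\le\det(\I-t^2\mathbf S^2)^{-1/2}\iint e^{t\F\T\F'}d\nu\,d\nu .
\]
The determinant factor is at most $\exp(t^2(N+2\theta\tr\B+\theta^2N)/2+8Nt^4)$. On $\mathcal T$ we have $\F\T\mathbf S\F\ge N+\theta\tr\B+3\theta^2N/4$.
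\end{proof}

We apply this lemma to two feature maps.

\paragraph{Nonlinear features.}
Call $\psi(u,z)$ \emph{admissible} if it is bounded, is odd under $(u,z)\mapsto(-u,-z)$, has two bounded derivatives in $z$, is orthogonal to $x,h,g$ under the reference law, and has $\E\psi^2=1$. Write $\bpsi=(\psi(u_i,z_i))_{i\le n}$. The first feature map is
\[
\F=(\M^{1/2}\x,\bpsi),\qquad N=2n .
\]

\paragraph{Marked features.}
For small $\delta>0$, let $\band(\x)=\{i\mid x_ih_i\le\delta\}$ be the set of nearly indifferent players. Let $p$ be the reference probability that $xh\le\delta$. It is of order $\delta$.

For $0<\gamma<p$, mark each player in the band independently with probability $\gamma/p$. Let $\iota_i\in\{0,1\}$ be the marks, $S$ the marked set, and $\pi(S|\x)$ its law. Let $\pi(S)$ be the law obtained by marking each of the $n$ players independently with probability $\gamma$.

Mark the reference player in the same way, and set $C_\iota=\E[uu\T|\iota]$ and $A_\iota=C_\iota^{-1}-E$. As $\delta\to0$, the eigenvalues of $EC_1$ tend to $0$ and $\mu a\le\lambda a<1$. So $A_1$ is positive definite for small $\delta$. For small $\gamma$, so is $A_0=A+O(\gamma)$. The second feature map is
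\[
\F=\M_S^{1/2}\x,\qquad\M_S=\sum_i\U_i\T A_{\iota_i}\U_i,\qquad N=n .
\]
For fixed $\delta$, the eigenvalues of $\M_S$ lie between two positive constants that do not depend on $S$ or $\gamma$.

For both maps, define
\[
\nu_S(\x)=e^{-n\Sigma}\frac{\pi(S|\x)}{\pi(S)},\qquad
Y_t=\sum_S\pi(S)\sum_{\x,\x'\in\N}\nu_S(\x)\nu_S(\x')e^{t\F\T\F'} .
\]
For the first map there are no marks, that is, $S=\emptyset$ with probability one.

\begin{lemma}\label{LemKernel}
Fix an admissible $\psi$, or fix a small $\delta$ and then a sufficiently small $\gamma$. There is $K$ such that for every small $t\ge0$, w.h.p.
\[
Y_t\le\exp\big(Nt^2/2+Kt^3n+o(n)\big).
\]
\end{lemma}
\begin{proof}
We bound $\E[1[\|\HH\|\le3]\,Y_t]$ by Lemma~\ref{LemCompare}.i and then use Markov's inequality. The relevant function is
\[
\Psi=\sum_S\frac{\pi(S|\x)\pi(S|\x')}{\pi(S)}\,e^{t\F\T\F'},
\]
which is at most $e^{K(\gamma+t)n}$ when $|\h|,|\h'|\le3\sqrt n$. The list and the radius $r$ below do not depend on $\gamma$ or $t$. So the lemma applies once $\gamma$ and $t$ are small. We first write $\F\T\F'$ as a sum over players.

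For the first map, let $\psi^\circ$ and $\dot\psi^\circ$ denote $\psi$ and $\partial_z\psi$ evaluated at the reference value of $z$. Add to the list $\psi^\circ\psi^{\circ\prime}$, and the products of each of the six coordinates with $\dot\psi^\circ\psi^{\circ\prime}$ and with $\psi^\circ\dot\psi^{\circ\prime}$. These functions have mean zero, because $\psi$ is odd and orthogonal to $x,h,g$. By Lemma~\ref{LemCompare}.ii and Taylor's theorem, on $|\zeta|\le r$,
\begin{equation}\label{Local}
\F\T\F'=\sum_ik_i+O(n|\zeta|^2)+o(n),\qquad k=u\T Au'+\psi^\circ\psi^{\circ\prime} .
\end{equation}

For the second map, use the smallest list. Now $\F\T\F'=\sum_ik_i$ exactly, with $k=u\T A_\iota u'$. The marking weights turn $\P_0$ into a law under which the players are still independent, and $u,u'$ are conditionally independent reference draws given a common mark $\iota$. Under this law $\chi$ remains centered, by sign symmetry. Its covariance tends to $\Gamma$ as $\gamma\to0$.

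In both cases, set $\tilde k=k+u\T Eu'$. This equals $u\T C^{-1}u'+\psi^\circ\psi^{\circ\prime}$ for the first map and $u\T C_\iota^{-1}u'$ for the second. Therefore
\[
\E\tilde k=0,\qquad\E\tilde k^2=1+N/n,\qquad\E[\tilde k\,u(u')\T]=C,\qquad\E[\tilde k\,xh]=\E[\tilde k\,x'h']=0 .
\]
So the vector $\zeta^*=\E[\tilde k\chi]$ corresponds to $(\rho_0,\rho_1,\rho_2)=(1,a,1+\mu a)$ and $\hat a=\hat a'=a$. At this point $Q=1/2$, and the gradient of $Q$ in $(\rho_0,\rho_1,\rho_2)$ is $(\mu a,-2\mu,1)$. This gradient is the reason for our choice of $E$. It gives the identity
\[
nQ(\zeta)+t\sum_ik_i=t\sum_i\tilde k_i-\frac{nt^2}2+nQ(\zeta-t\zeta^*).
\]

Tilt the law of each player by $e^{t\tilde k}$. The normalizing constants, together with $e^{-nt^2/2}$, contribute $\exp(Nt^2/2+O(t^3n))$. Under the tilted law, $\zeta$ has mean $t\zeta^*+O(t^2)$. Let $\tilde\zeta$ be its deviation from that mean. On $|\zeta|\le r$, the remaining exponent, including the errors in Lemma~\ref{LemCompare}.i and Eq.~\eqref{Local}, is at most
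\[
n\big(Q(\tilde\zeta)+K(r+t)|\tilde\zeta|^2+Kt^3\big)+o(n).
\]
The vector $\chi$ has exponential moments, uniformly in small $\gamma$ and $t$, and its covariance is close to $\Gamma$. For small $r,\gamma,t$, its Cram\'er rate function on $|\tilde\zeta|\le2r$ is therefore at least $\frac12(1-c_1)\tilde\zeta\T\Gamma^{-1}\tilde\zeta$. By Lemma~\ref{LemCompare}.iii and Varadhan's upper bound, the remaining expectation is at most $e^{Kt^3n+o(n)}$.
\end{proof}

\begin{proposition}\label{PrpQuad}
Let $\psi$ be admissible and $\theta>0$. For most $\x$, uniformly in $\|\B\|\le1$,
\[
|\z\T\B\x-\tr\B|\le\theta n\qquad\text{and}\qquad|\bpsi\T\B\x|\le\theta n .
\]
\end{proposition}
\begin{proof}
Both $\z\T\B\x$ and $\bpsi\T\B\x$ are quadratic forms in the first feature map. Their matrices have bounded norm, and traces $\tr\B$ and $0$. By Lemma~\ref{LemTypical}.i and Eq.~\eqref{AC}, $|\F|^2/N$ is within any fixed distance of $1$ for most $\x$.

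Symmetrize and rescale each matrix, and apply Lemma~\ref{LemWelch} to it and to its negative. By Lemma~\ref{LemKernel}, the squared mass of the remaining failures is at most $\exp(-ct^2n+Kt^3n+o(n))$. Choose $t$ small. The event in Lemma~\ref{LemKernel} does not involve $\B$, so the bound is uniform.
\end{proof}

The marked features give a version of this result for the nearly indifferent players.

\begin{proposition}\label{PrpBand}
Let $\delta$ be small and $\theta>0$. Consider matrices $\B$ with $\|\B\|\le1$ whose rows satisfy $\U_i\mathbf b_i=0$. For most $\x$, uniformly in such $\B$,
\[
\Big|\sum_{i\in\band(\x)}(\B\x)_i(\B\z)_i-p\|\B\|_F^2\Big|\le\theta n .
\]
\end{proposition}
\begin{proof}
Implied constants here may depend on $\delta$ but not on $\gamma$. Let
\[
X(\x,S)=\sum_{i\in S}(\B\x)_i(\B\M_S\x)_i .
\]
For fixed $S$, this is a quadratic form in $\M_S^{1/2}\x$ with bounded norm and trace $\sum_{i\in S}|\mathbf b_i|^2$. Give the pair $(\x,S)$ the mass $\pi(S)\nu_S(\x)=e^{-n\Sigma}\pi(S|\x)$. We discard three kinds of pairs.

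First, discard those whose trace differs from $\gamma\|\B\|_F^2$ by more than $\gamma^2n$. By Hoeffding's inequality, such $S$ have exponentially small probability under $\pi$. By Cauchy--Schwarz and $Y_0\le e^{o(n)}$, these pairs have exponentially small mass.

Second, discard those for which $X$ differs from the trace by more than $\gamma^2n$ while $|\F|^2\ge(1-\theta')n$, where $\theta'=\theta'(\gamma)$ is small. Apply Lemma~\ref{LemWelch} to each $\nu_S$, average over $S$, and use Cauchy--Schwarz and Lemma~\ref{LemKernel} with small $t$. These pairs also have exponentially small mass.

Third, discard those with $|\F|^2<(1-\theta')n$. We have $|\F|^2=\sum_iu_i\T A_{\iota_i}u_i$, and the reference mean of a term is $2-\tr(EC)=1$. Changing one mark changes the sum by $O(1)$. By Lemma~\ref{LemTypical}.i and Chebyshev's inequality, this event has conditional probability $o(1)$ for most $\x$.

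By Markov's inequality, for most $\x$ the discarded sets $S$ have total probability at most $\gamma^2$ under $\pi(\cdot|\x)$. Since $X=O(n)$,
\[
\E[X|\x]=\gamma\|\B\|_F^2+O(\gamma^2n).
\]
On the other hand, $\U_i\mathbf b_i=0$ implies that $(\B\M_S\x)_i$ does not depend on $\iota_i$. Moreover $\|\E[\M_S|\x]-\M\|=O(\gamma)$. Hence
\[
\E[X|\x]=\frac\gamma p\sum_{i\in\band(\x)}(\B\x)_i(\B\z)_i+O(\gamma^2n).
\]
Compare the two expressions and take $\gamma$ small.
\end{proof}

\section{On the Identifiability of the Weights}\label{SecRigid}

For an LIG $\V$, define
\[
\reg(\V,\x)=\frac1n\sum_i\big(x_i(\V\x)_i\big)_-,\qquad
d(\V,\W)^2=\frac1n\sum_i\min_{t\in\R}|\v_i-t\w_i|^2 .
\]
The first quantity is half the average gain from a best response, and it vanishes exactly on $\NE(\V)$. The second measures distance up to rescaling of rows.

\begin{theorem}[Rigidity]\label{ThmRigid}
For every $\eta\in(0,1]$ and $\varepsilon>0$ there are $\delta,c>0$ such that the following holds w.h.p. Every LIG $\V$ with $\|\V\|\le3$ and $d(\V,\W)^2\ge\varepsilon$ satisfies
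\[
\big|\{\x\in\NE(\W)\mid\reg(\V,\x)\le\delta^2\}\big|\le e^{-cn}|\NE(\W)| .
\]
\end{theorem}
\begin{proof}
Fix a small $\delta$. In this proof, $K$ and the implied constants do not depend on $\delta$ or $\V$. Each estimate holds for most $\x$, uniformly in $\V$. We show that these estimates contradict $\reg(\V,\x)\le\delta^2$. The theorem then follows from Eq.~\eqref{Sandwich} and Proposition~\ref{PrpCount}.

\emph{Step 1: players who are nearly indifferent under $\W$ are nearly indifferent under $\V$.} Fix a function $\vartheta\ge1$ with $\E[g\vartheta(g)]=\varsigma\,\E\vartheta(g)$. One may take $1$ plus a suitable multiple of a smooth bump supported in $(\varsigma+1,\varsigma+2)$. Put
\[
\omega=1[xh\le\delta]\,\vartheta(xg),\qquad p'=\E\omega=O(\delta).
\]
By Eq.~\eqref{ZRef}, the function $x\omega-p'z$ is orthogonal to $x$ and $g$. Its inner product with $h$ is $\E[\omega xh]=O(\delta^2)$. Hence
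\[
x\omega=p'z+k(h-ax)+\tilde\psi,\qquad k=O(\delta^2),
\]
where $\tilde\psi$ is tame, odd, and orthogonal to $x,h,g$.

Approximate $\tilde\psi$ in $L^2$, within $\delta^2$, by a multiple of an admissible function. This is possible because bounded odd functions with two bounded $z$-derivatives are dense among odd functions. Orthogonality is restored by subtracting a small combination of three fixed such functions. By Lemma~\ref{LemTypical}.i, the vector of approximation errors has length at most $2\delta^2\sqrt n$.

Now apply Proposition~\ref{PrpQuad} with a small enough tolerance. Since $\tr\V=0$, with $\omega_i=\omega(u_i,z_i)$ we get
\[
\sum_i\omega_ix_i(\V\x)_i\le K\delta^2n .
\]
The weights satisfy $1[i\in\band(\x)]\le\omega_i\le K$, and $|y|=y+2y_-$ for all $y$. So $\reg(\V,\x)\le\delta^2$ implies $\sum_{i\in\band(\x)}|(\V\x)_i|\le K\delta^2n$.

\emph{Step 2: removing the part of $\V$ that agrees with $\W$.} Project each $\v_i$ onto the kernel of $\U_i$, and call the resulting matrix $\Vt$. Then
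\[
(\Vt\x)_i=(\V\x)_i-t_ih_i-t_i'x_i,\qquad t_i=O(1),\quad t_i'=-t_iH_{ii}=o(1).
\]
Consequently $\|\Vt\|\le K$ and $\|\Vt\|_F^2\ge(\varepsilon-o(1))n$. By Lemma~\ref{LemTypical}.i, the band has at most $2pn$ players. Each has $|h_i|\le\delta$, so Step 1 gives
\begin{equation}\label{Small}
\sum_{i\in\band(\x)}|(\Vt\x)_i|\le K\delta^2n .
\end{equation}
In contrast, Proposition~\ref{PrpBand} gives
\begin{equation}\label{Large}
\sum_{i\in\band(\x)}(\Vt\x)_i(\Vt\z)_i\ge p\varepsilon n/2 .
\end{equation}

\emph{Step 3: a few players cannot reconcile these bounds.} Let $S$ consist of the $\lceil\delta^3n\rceil$ players with the largest $|(\Vt\z)_i|$. Apply Lemma~\ref{LemTypical}.ii to $\Vt$ and to $\Vt\M$. Both $\sum_{i\in S}(\Vt\x)_i^2$ and $\sum_{i\in S}(\Vt\z)_i^2$ are at most $K\delta^{6/5}n$. So $S$ contributes at most $K\delta^{6/5}n$ to Eq.~\eqref{Large}.

Outside $S$ we have $(\Vt\z)_i^2\le K\delta^{6/5-3}$, that is, $|(\Vt\z)_i|\le K\delta^{-9/10}$. By Eq.~\eqref{Small}, these players contribute at most $K\delta^{11/10}n$. Since $p$ is of order $\delta$, we conclude that $\varepsilon\le K\delta^{1/10}$. This is false for small $\delta$.
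\end{proof}

\begin{remark}
By scaling, the constant $3$ may be replaced by any other, but some bound on $\|\V\|$ is needed. Let $n$ be even, let $\y$ be a sign vector, and take $\V=(\I-\y\y\T)/\sqrt n$. Then $d(\V,\W)=1-o(1)$, and every $\x$ orthogonal to $\y$ is an equilibrium of $\V$. Averaging over $\y$ shows that some such $\V$ keeps a fraction $\Omega(n^{-1/2})$ of $\NE(\W)$.
\end{remark}

\section{The Algorithm: Convex Loss Minimization}\label{SecAlgorithm}

Regret alone is minimized by the zero matrix, so we also reward payoff. For $R\ge1$, define
\begin{align*}
L(\V,\x)&=R\,\reg(\V,\x)-\ip{\x,\V\x},\\
\VS&=\{\V\mid\|\V\|\le3,\text{ and }v_{ii}=0,\ |\v_i|\le1\text{ for all }i\}.
\end{align*}
The set $\VS$ is convex and contains $\W^\circ$ w.h.p. The loss is convex in $\V$ and $(R+1)$-Lipschitz in the spectral norm. This is the approach of \citet{Honorio15} with a different loss and regularizer.

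\begin{corollary}\label{CorGap}
For every $\varepsilon\in(0,1]$ there are $R\ge1$ and $\Delta,c_2\in(0,1]$ such that the following holds w.h.p. For every $\V\in\VS$ with $\|\V-\W\|_F^2\ge\varepsilon n$, all but a fraction $e^{-c_2n}$ of the points $\x\in\NE(\W)$ satisfy
\[
L(\V,\x)\ge L(\W^\circ,\x)+\Delta .
\]
\end{corollary}
\begin{proof}
On $\NE(\W)$ we have $L(\W^\circ,\x)=-\ip{\x,\W^\circ\x}\le0$. Let $\varepsilon'>0$ be small. If $d(\V,\W)^2\ge\varepsilon'$, use Theorem~\ref{ThmRigid} and take $R=4/\delta^2$, so that $L(\V,\x)\ge1$.

Otherwise write $\V=\operatorname{diag}(t_i)\W^\circ+\B$, where $t_i=\v_i\T\w_i^\circ\in[-1,1]$. Then $\|\B\|\le6$ and $\|\B\|_F^2\le\varepsilon'n$. Proposition~\ref{PrpQuad}, applied to $\M^{-1}\B$, gives $|\ip{\x,\B\x}|\le K\sqrt{\varepsilon'}$ for most $\x$.

Also $\sum_i(1-t_i)^2\ge\varepsilon n/2$, so at least $\varepsilon n/16$ players have $1-t_i\ge\sqrt\varepsilon/2$. By Lemma~\ref{LemTypical}.i, there is $\delta_0=\delta_0(\varepsilon)>0$ such that, for most $\x$, at most $\varepsilon n/32$ players have payoff below $\delta_0$ under $\W^\circ$. All these payoffs are nonnegative, and all $t_i\le1$. Hence
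\[
L(\V,\x)-L(\W^\circ,\x)\ge\ip{\x,(\W^\circ-\V)\x}\ge\varepsilon^{3/2}\delta_0/64-K\sqrt{\varepsilon'} .
\]
Choose $\varepsilon'$ so that the right side is positive.
\end{proof}

Algorithm~\ref{Alg} first removes most of the noise. It uses the fact that equilibria have larger squared overlaps with each other than random joint actions do.

\begin{algorithm}[ht]
\caption{\footnotesize Filtered Convex Loss Minimization}\label{Alg}
\begin{small}
\begin{algorithmic}
\STATE {\bfseries Input:} joint actions $\x^{(1)},\dots,\x^{(m)}$, a lower bound $q_0$ on $q$, and a slope $R$.
\STATE For each $l$, compute the score $s_l=\frac nm\sum_{l'\ne l}\ip{\x^{(l)},\x^{(l')}}^2$.
\STATE Keep the observations with $s_l\ge1+q_0/10$.
\STATE {\bfseries Output:} a matrix $\Wh\in\VS$ that minimizes the average of $L(\cdot,\x^{(l)})$ over the kept observations, up to an additive $1/n$.
\end{algorithmic}
\end{small}
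\end{algorithm}

\begin{theorem}[Main result]\label{ThmMain}
For all $\eta,q_0,\varepsilon\in(0,1]$ there are constants $R,K_0,c_*>0$ with the following property. Let $\W$ be a random LIG with reciprocity $\eta$, let $q\ge q_0$, and let $\PD$ be $c_*$-flat. Given $m=\lceil K_0n\rceil$ observations, Algorithm~\ref{Alg} runs in time polynomial in $n$, and w.h.p.
\[
\|\Wh-\W\|_F^2\le\varepsilon n .
\]
\end{theorem}
\begin{proof}
Within the zero-diagonal matrices, $\VS$ lies between Frobenius balls of radii $1$ and $\sqrt n$, and it has an efficient separation oracle. So the ellipsoid method performs the last step in polynomial time.

Take $R,\Delta,c_2$ from Corollary~\ref{CorGap}, and put $\theta=\Delta/(100(R+1))$. Condition on a game for which the preceding results hold. Since $\Sigma<\log2$, we may replace the noise by uniform joint actions, at a total variation cost of $o(1)$.

Let $\mathcal E$ index the observations drawn from $\PD$, so that $|\mathcal E|=(q+o(1))m$. For $\mathcal T\subseteq\mathcal E$, let $\mathbf S_{\mathcal T}$ be the average of $\x^{(l)}(\x^{(l)})\T$ over $l\in\mathcal T$. By Bernstein's inequality, w.h.p.\ the terms with $l'\notin\mathcal E$ contribute $1-q+o(1)$ to every score.

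\emph{Many equilibria are kept.} We have $a\ge\sqrt{2/\pi}>0.79$. For small $c_*$, Lemma~\ref{LemTypical}.i shows that w.h.p.\ $\ip{\x^{(l)},\W\x^{(l)}}\ge0.79$ for all $l\in\mathcal E$. The matrix $\mathbf S_{\mathcal T}$ has unit diagonal and $\W$ has zero diagonal. So Cauchy--Schwarz gives $\|\mathbf S_{\mathcal T}\|_F^2\ge1.6n$ for every nonempty $\mathcal T$.

If $|\mathcal T|\ge0.9|\mathcal E|$, the average score over $\mathcal T$ is therefore at least
\[
1-q+\frac{|\mathcal T|\,\|\mathbf S_{\mathcal T}\|_F^2-n^2}{mn}-o(1)\ge1+0.44q-\frac nm-o(1).
\]
For $K_0\ge10/q_0$, this exceeds the threshold. Hence at least $q_0m/20$ members of $\mathcal E$ are kept.

\emph{Little noise is kept.} Fix $r>0$. If $c_*<c_0r^2/4$, Eq.~\eqref{Overlap} shows that w.h.p.\ all overlaps between distinct members of $\mathcal E$ are at most $r$ in absolute value. For uniform $\x$, the variable $\ip{\x,\mathbf S_{\mathcal E}\x}$ then has mean $1$ and variance at most $2r^2+o(1)$.

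A noise observation is kept only if this variable exceeds $1+q_0/20$. By Chebyshev's inequality, that has probability at most $800r^2/q_0^2+o(1)$. These events are independent given $\mathbf S_{\mathcal E}$. For small $r$, w.h.p.\ at most $\theta q_0m/20$ noise observations are kept.

\emph{Distant games have larger loss.} Consider the set of $\V\in\VS$ with $\|\V-\W\|_F^2\ge\varepsilon n$. By the volume bound, it has a net of radius $\Delta/(4(R+1))$ in the spectral norm with at most $e^{Kn^2}$ points, where $K$ does not depend on $K_0$.

Let $c_*\le c_2/2$ and fix a net point. Each observation is an exceptional equilibrium for it, in the sense of Corollary~\ref{CorGap}, with probability at most $e^{-c_2n/2}$. The probability of more than $\theta q_0m/20$ exceptions is at most $2^m\exp(-c_2\theta q_0mn/40)$. For large $K_0$, a union bound over the net applies.

Thus, for each net point, the gap $\Delta$ holds on all but a fraction $2\theta$ of the kept observations. On the others, the two losses differ by at most $6(R+1)$. So the average loss of the net point exceeds that of $\W^\circ$ by at least
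\[
(1-2\theta)\Delta-12\theta(R+1)\ge3\Delta/4 .
\]
Every distant $\V$ therefore has excess loss at least $\Delta/2>1/n$, and cannot be the output.
\end{proof}

\section{Concluding Remarks}

Particular games can be ambiguous, as \citet{Honorio15} showed. In a dense Gaussian game with any fixed positive reciprocity, however, the equilibria determine the weights to any fixed accuracy. Convex loss minimization finds them from a constant number of observed bits per weight.

\subsection{Extensions and Future Work}

Our guarantee concerns the weights. It does not say that $\Wh$ has the same PSNE set as $\W$, which would require an accuracy that improves with $n$. We have not tracked how $K_0$ depends on $\varepsilon$ and $\eta$. The proofs use Gaussian weights and zero thresholds, and we leave other weight distributions open. It is also open whether the equilibria reached by best-response dynamics identify the game, since their distribution need not be flat.

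\begin{thebibliography}{99}
\small

\bibitem[Addario-Berry et~al.(2019)]{Addario19}
L.~Addario-Berry, L.~Devroye, G.~Lugosi, and R.~I. Oliveira. Local optima of the Sherrington--Kirkpatrick Hamiltonian. \emph{Journal of Mathematical Physics}, 60, 2019.

\bibitem[Bolthausen(2014)]{Bolthausen14}
E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Communications in Mathematical Physics}, 325, 2014.

\bibitem[Chandrasekaran and Klivans(2024)]{CK24}
G.~Chandrasekaran and A.~Klivans. Learning the Sherrington--Kirkpatrick model even at low temperature. arXiv:2411.11174, 2024.

\bibitem[Dandi et~al.(2023)]{Dandi23}
Y.~Dandi, D.~Gamarnik, and L.~Zdeborov\'a. Maximally-stable local optima in random graphs and spin glasses: Phase transitions and universality. Preprint, 2023.

\bibitem[Dembo and Zeitouni(1998)]{Dembo98}
A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, 2nd edition, 1998.

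\bibitem[El~Alaoui and Gaitonde(2024)]{ElAlaoui24}
A.~El~Alaoui and J.~Gaitonde. Bounds on the covariance matrix of the Sherrington--Kirkpatrick model. \emph{Electronic Communications in Probability}, 29, 2024.

\bibitem[Garg and Jaakkola(2019)]{Garg19}
V.~K. Garg and T.~Jaakkola. Strategic prediction with latent aggregative games. arXiv:1905.12169, 2019.

\bibitem[Garnier-Brun et~al.(2024)]{Garnier24}
J.~Garnier-Brun, M.~Benzaquen, and J.-P. Bouchaud. Unlearnable games and ``satisficing'' decisions: A simple model for a complex world. \emph{Physical Review X}, 14, 2024. arXiv:2312.12252.

\bibitem[Ghoshal and Honorio(2016)]{Ghoshal16}
A.~Ghoshal and J.~Honorio. From behavior to sparse graphical games: Efficient recovery of equilibria. arXiv:1607.02959, 2016.

\bibitem[Ghoshal and Honorio(2017)]{Ghoshal17}
A.~Ghoshal and J.~Honorio. Learning graphical games from behavioral data: Sufficient and necessary conditions. In \emph{AISTATS}, 2017. arXiv:1703.01218.

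\bibitem[Ghoshal and Honorio(2018)]{Ghoshal18}
A.~Ghoshal and J.~Honorio. Learning sparse polymatrix games in polynomial time and sample complexity. In \emph{AISTATS}, 2018. arXiv:1706.05648.

\bibitem[Honorio(2017)]{Honorio17}
J.~Honorio. On the sample complexity of learning graphical games. In \emph{Allerton Conference}, 2017. arXiv:1601.07243.

\bibitem[Honorio and Ortiz(2015)]{Honorio15}
J.~Honorio and L.~Ortiz. Learning the structure and parameters of large-population graphical games from behavioral data. \emph{Journal of Machine Learning Research}, 16, 2015. arXiv:1206.3713.

\bibitem[Hwang et~al.(2019)]{Hwang19}
S.~Hwang, V.~Folli, E.~Lanza, G.~Parisi, G.~Ruocco, and F.~Zamponi. On the number of limit cycles in asymmetric neural networks. \emph{Journal of Statistical Mechanics}, 2019. arXiv:1810.09325.

\bibitem[Irfan and Ortiz(2014)]{Irfan14}
M.~T. Irfan and L.~E. Ortiz. On influence, stable behavior, and the most influential individuals in networks: A game-theoretic approach. \emph{Artificial Intelligence}, 215:79--119, 2014.

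\bibitem[Jayakumar et~al.(2024)]{Jayakumar24}
A.~Jayakumar, A.~Y. Lokhov, S.~Misra, and M.~Vuffray. Discrete distributions are learnable from metastable samples. Preprint, 2024.

\bibitem[McKenna and Wu(2026)]{McKenna26}
B.~McKenna and Q.~Wu. A simple approach to the complexity of mean field Ising spin glasses. arXiv:2611.08374, 2026.

\bibitem[Minzer et~al.(2023)]{Minzer23}
D.~Minzer, A.~Sah, and M.~Sawhney. On perfectly friendly bisections of random graphs. arXiv:2305.03543, 2023.

\bibitem[Tanaka and Edwards(1980)]{Tanaka80}
F.~Tanaka and S.~F. Edwards. Analytic theory of the ground state properties of a spin glass. I. Ising spin glass. \emph{Journal of Physics F}, 10, 1980.

\bibitem[Welch(1974)]{Welch74}
L.~R. Welch. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Transactions on Information Theory}, 20, 1974.

\end{thebibliography}

\end{document}
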